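\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Aff}{\mathrm{Aff}}

\title{A Short Regret Analysis of Personalized Ad Bidding\\ under Delayed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

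\begin{document}
\maketitle

\begin{abstract}
An advertiser who bids repeatedly for a customer must learn how the effect of an ad depends on that customer, on earlier ads, and on the time since it was shown. Cheng, Zhao and Xu model this task as a Contextual Markov Decision Process (CMDP) with delayed Poisson rewards. Their algorithm has regret $\tilde{O}(dH^2\sqrt T)$ for $T$ customers, $H$ rounds per customer and contexts of dimension $d$. We give a short, self-contained proof of this theorem, with the same tuning, logarithmic factors and range of confidence levels. One potential inequality controls both first-stage estimators, and one change of measure replaces the simulation lemma. The proof also shows that narrowing the confidence intervals for the delay factors improves the regret to $\tilde{O}(dH^{3/2}\sqrt T)$.
\end{abstract}

\section{Introduction}

The value of an ad impression is not settled when the auction ends. Purchases arrive later, a second ad may strengthen or spoil the first, and customers respond differently. \citet{cheng} combine these three effects in one model. Their algorithm splits the data, estimates the immediate effects by online Newton steps, estimates the delayed effects by a two-stage maximum likelihood estimator (TS-MLE), and bids optimistically. Their main result, Theorem~4.2, bounds its regret by $\tilde O(dH^2\sqrt T)$.

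\textbf{Limitation in recent work.} The only proof of this theorem that we know is the original one. It divides the regret into four terms. Two of them go through the simulation lemma \citep{kearns} and a Taylor expansion of the normal distribution function, which produces four more terms. The first-stage estimators need two separate imported confidence theorems \citep{abbasi,xue}, and the TS-MLE needs a recounting argument and a minimum sample size. Appendix~\ref{app:discussion} gives a closer comparison and reviews related work.

\textbf{Our contribution.} We prove the theorem from textbook inequalities, using three observations. First, both first-stage estimators follow the same recursion. The classical potential argument for it \citep{laiwei,hazan,zhang} gives at once the confidence ellipsoids and the cumulative errors needed in the second stage. Second, the competing bids are exogenous inputs in the sense of \citet{sinclair}. The value of a policy is therefore an integral against their law, and estimating that law costs one total variation distance between Gaussians. Third, each delayed reward can be charged to the win that caused it. At a fixed lag no win is charged twice, which removes the recounting and saves a factor $\sqrt H$.

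\section{Modeling Ad Impact by a CMDP with Exogenous Prices}

\textbf{Notation.} We put $L=\log T$ and $\|x\|_V^2=x^\top Vx$. Constants, denoted by $C$ or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the bounds in Assumption~\ref{ass:bounded}. We write $f=o(g)$ if $|f|\le\varepsilon_T\,g$, where $\varepsilon_T\to0$ depends only on $T$ and those bounds. In particular, all estimates are uniform in $d$, $H$ and $\delta$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(T^{-5})$.

We recall the model of \citet{cheng}, writing $\alpha_k$ for their delay factor $d_k$. Customer $t\le T$ arrives with a context $x_t\in\mathbb R^d$, which may depend on the past, and stays for $H$ rounds. In round $h$ the learner bids $a_h^t$ and then sees the highest other bid $m_h^t$, which we call the \emph{price}. If $a_h^t>m_h^t$, it wins ($o_h^t=1$) and pays $m_h^t$. Otherwise it loses ($o_h^t=0$) and pays nothing.

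\begin{definition}[State]
A state $(k,l)$ records the time since the last win and the gap between the last two wins. Each customer starts in $(\infty,-\infty)$. A win moves $(k,l)$ to $(1,k)$, and a loss moves it to $(k+1,l)$, where $\infty+1=\infty$.
\end{definition}

The unknown parameter $\Theta$ consists of $H+1$ vectors $\theta_l$, for $l\in\cH=\{-\infty,\infty,1,\dots,H-1\}$, and delay factors $\alpha_1,\dots,\alpha_{H-1}$. The model fixes $\alpha_\infty=1$.

\begin{assumption}[Observation]
Given the past, $\log m_h^t\sim\cN(x_t^\top\beta_h,\sigma_h^2)$, with $\beta_h$ and $\sigma_h$ unknown. After the auction the learner sees a conversion count $y_h^t$. Given everything before it, this count is Poisson, and in state $(k,l)$ its mean is
\[
\mu_h^t(\Theta)=\begin{cases}x_t^\top\theta_k&\text{if }o_h^t=1,\\ \alpha_k\,x_t^\top\theta_l&\text{if }o_h^t=0.\end{cases}
\]
\end{assumption}

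\begin{assumption}[Boundedness]\label{ass:bounded}
There are positive constants such that $\|x_t\|_2\le B_x$, $\|\theta_l\|_2\le B_\theta$, $x_t^\top\theta_l\ge b$, $\alpha_k\in[0,B_d]$, $\|\beta_h\|_2\le B_\beta$, $\sigma_h\in[\underline\sigma,\bar\sigma]$ and $a_h^t\in[0,B_{\mathcal A}]$.
\end{assumption}

The dependence on $\underline\sigma$ is also present in \citet{cheng}. It is not listed among their assumptions, but it enters their constant explicitly in Appendix~C.2.

\subsection{Learning goal: regret minimization}

A policy $\pi$ assigns a bid to each state and may depend on the round. Once $\pi$ is fixed, the price vector $m=(m_1,\dots,m_H)$ determines all states and outcomes, regardless of $\Theta$. The value of $\pi$ for customer $t$, under a parameter $\Theta'$ and a price law $Q$, is thus
\begin{equation}\label{eq:value}
R_t(\pi;\Theta',Q)=\E_{m\sim Q}\sum_{h=1}^H\bigl(\mu_h^t(\Theta')-o_h^t\,m_h\bigr).
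\end{equation}
Let $P_t$ be the true price law, a product of lognormals. Let $\pi_t^*$ maximize $R_t(\cdot\,;\Theta,P_t)$, and let $\pi_t$ be the policy played. The regret is
\[
\Reg_T=\sum_{t=1}^T\bigl(R_t(\pi_t^*;\Theta,P_t)-R_t(\pi_t;\Theta,P_t)\bigr).
\]
\citet{cheng} average over the $\pi_t$ in their definition and state their theorem in probability. To cover both readings we bound both $\Reg_T$ and its expectation.

\section{Algorithm Design}

This section restates the algorithm of \citet{cheng} in a form that shows what its estimators have in common.

\begin{definition}[Data splitting]
A win in a state $(l,\cdot)$ is a \emph{direct} round for $\theta_l$. A loss in the initial state is a direct round for $\theta_{-\infty}$. Any other round is a loss in a state $(k,l)$ with $k$ finite, and is called \emph{delayed with lag $k$}.
\end{definition}

A direct round for $\theta_l$ has mean $x_t^\top\theta_l$. A state $(k,l)$ with $k$ finite is reached only by a win in a state $(l,\cdot)$ followed by $k-1$ losses, which gives the next fact.

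\begin{fact}\label{fact:parent}
A delayed round in state $(k,l)$ comes exactly $k$ rounds after a direct round for $\theta_l$ of the same customer, called its \emph{parent}. Distinct rounds with the same lag have distinct parents.
\end{fact}

\textbf{First stage.} Each unknown vector has its own stream of data $(x_n,y_n)$. Starting from $v_0=0$ and $V_0=I$, its estimate is updated once per observation by
\begin{equation}\label{eq:recursion}
V_n=V_{n-1}+c\,x_nx_n^\top,\qquad
v_n=\Pi_n\bigl(v_{n-1}+(y_n-x_n^\top v_{n-1})V_n^{-1}x_n\bigr).
\end{equation}
The \emph{price stream} for $\beta_h$ consists of the pairs $(x_t,\log m_h^t)$. Here $c=1$ and $\Pi_n$ is the identity, so $V_nv_n=\sum_{i\le n}y_ix_i$ and $v_n$ is the ridge estimator. The \emph{conversion stream} for $\theta_l$ consists of the contexts and counts of its direct rounds. Here $c=1/2$, the map $\Pi_n$ is the projection in $\|\cdot\|_{V_n}$ onto $\{\|v\|_2\le B_\theta\}$, and $y_n$ is replaced by $0$ in \eqref{eq:recursion} if $y_n\|x_n\|_{V_n^{-1}}>\Gamma$. This is the truncated online Newton step. We write $\hat\beta_h^t$, $\hat\theta_l^t$ and $V_l^t$ for the values after customer $t$.

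\textbf{Second stage.} The spread of the prices is estimated by
\[
\hat\sigma_h^t=\Bigl(\frac1t\sum_{s\le t}\bigl(\log m_h^s-x_s^\top\hat\beta_h^s\bigr)^2\Bigr)^{1/2}.
\]
Let $\hat P_t$ be the price law for the context $x_t$ with parameters $\hat\beta_h^{t-1}$ and $\hat\sigma_h^{t-1}$.

Let $N=N_{t,k}$ be the number of delayed rounds with lag $k$ among the first $t$ customers. Summing over these rounds, and writing $s$ for the customer and $(k,l)$ for the state of each, put $Y=\sum y_h^s$ and $\hat A=\sum x_s^\top\hat\theta_l^s$. The TS-MLE of $\alpha_k$ is $Y/\hat A$, and its confidence interval is
\begin{equation}\label{eq:interval}
\cD_k^t=\bigl\{\alpha\in[0,B_d]:\ |\alpha-Y/\hat A|\le\rho/\sqrt N\bigr\}.
\end{equation}
We take $\cD_k^t=[0,B_d]$ if $\hat A\le0$ (which includes $N=0$) or if the set \eqref{eq:interval} is empty. Some rule is needed here, since in these cases the likelihood maximizer or the optimistic parameter does not exist. The original analysis passes over them by taking $\hat A\ge bN$ for granted.

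Finally, $\cC_t$ is the set of all $\Theta'$ such that $\|\theta'_l-\hat\theta_l^t\|^2_{V_l^t}\le\gamma$ for every $l$ and $\alpha'_k\in\cD_k^t$ for every finite $k$.

\begin{algorithm}[ht]
\caption{Optimistic bidding \citep{cheng}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$.
\IF{$t\le t_0:=(H+1)n_0$}
\STATE Place the exploration bids. (Their values play no role in our proof.)
\ELSE
\STATE Play $\pi_t$, where $(\pi_t,\tilde\Theta_t)$ maximizes $R_t(\pi;\Theta',\hat P_t)$ over all $\pi$ and all $\Theta'\in\cC_{t-1}$.
\ENDIF
\STATE Update both stages and form $\cC_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Tuning parameters]
Let $6/T^3\le\delta<1$. With $B=B_xB_\theta$, $\Lambda=\log(4T/\delta)$ and $D=d\log(1+\frac T{2d})$, the original tuning is
\begin{align*}
\Gamma&=2\sqrt{B(1+B)\Lambda D},&
\gamma&=896B(1+B)\Lambda D+2B^2+48BD,\\
n_0&=\Bigl\lceil\frac{32\log(HT)}{eB_dBb^2}\Bigr\rceil,&
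\rho&=\frac{4HB_d\sqrt{D\gamma}+\sqrt{2eB_dB\log(2/\delta)}}{b}.
\end{align*}
The \emph{narrow} tuning replaces $H$ by $\sqrt H$ in $\rho$.

We shall see that the regret bound is trivial unless $T\ge\max(T_0,d^2H)$, where $T_0$ is a large constant. \emph{This inequality is assumed in Theorem~\ref{thm:delay} and in all lemmas.} It implies $H\le T$, $\Lambda\asymp L$ and $D\asymp dL$. Hence both tunings satisfy
\begin{equation}\label{eq:orders}
\Gamma\gtrsim L,\qquad\gamma\asymp dL^2,\qquad n_0\lesssim L,\qquad\rho^2\gtrsim\gamma HdL.
\end{equation}
\end{remark}

One lemma describes the whole first stage. Its proof is in Appendix~\ref{app:first}.

\begin{lemma}[First-Stage Errors]\label{lem:first}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $t$ and $l$, $\ \|\hat\theta_l^t-\theta_l\|^2_{V_l^t}=o(\gamma)$.
\item[(b)] For all $h$, $\ \sum_{t=1}^T\bigl[(x_t^\top(\hat\beta_h^{t-1}-\beta_h))^2+(x_t^\top(\hat\beta_h^{t}-\beta_h))^2\bigr]\lesssim dL$.
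\end{enumerate}
\end{lemma}

\section{Analysis of the Regret Bound}

We first state what optimism requires of the TS-MLE, and then the main theorem. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Intervals for the Delay Factors]\label{thm:delay}
W.h.p., for all $t\ge0$ and all finite $k$, we have $\max\cD_k^t\ge\alpha_k$, and every $\alpha\in\cD_k^t$ satisfies $|\alpha-\alpha_k|\lesssim\rho/\sqrt{N_{t,k}+H}$.
\end{theorem}

No minimum sample size is required. With few observations the interval reaches up to $B_d$, and by the time it starts to shrink, $\hat A$ is accurate.

\begin{theorem}[Regret Bound]\label{thm:main}
Let $6/T^3\le\delta<1$. With probability at least $1-\delta$, Algorithm~\ref{alg} with the original tuning satisfies
\[
\Reg_T=O\Bigl(dH^2\sqrt{T\log\tfrac{TH}{\delta}}\;\log\bigl(1+\tfrac T{2d}\bigr)\Bigr).
\]
The same bound holds for $\E\,\Reg_T$. With the narrow tuning, both bounds hold with $H^{3/2}$ in place of $H^2$.
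\end{theorem}

The proof applies optimism under $\hat P_t$ and then uses \eqref{eq:value} to pass to $P_t$. What remains is the difference between two parameters along the \emph{same} trajectory, the one actually played, so the payments cancel. The next two lemmas bound the two resulting errors.

\begin{lemma}[Price Error]\label{lem:price}
W.h.p., $\sum_{t=2}^T\TV(P_t,\hat P_t)\lesssim\sqrt{HdLT}$, where $\TV$ is total variation distance.
\end{lemma}

\begin{lemma}[Conversion Error]\label{lem:conv}
W.h.p., $\sum_{t>t_0}\sum_{h=1}^H|\mu_h^t(\tilde\Theta_t)-\mu_h^t(\Theta)|\lesssim H\rho\sqrt T$, where the means are evaluated at the realized states and outcomes.
\end{lemma}

\section{Discussion and Limitation}

The factor $H^2$ in the original bound can be traced to the width of the delay intervals: every other term in our proof is $\tilde O(dH^{3/2}\sqrt T)$. We prove no lower bound, and we do not know the best dependence on $H$. We also make no attempt to optimize constants. We accommodate the numerical constants of the original tuning by taking $T_0$ large, and the resulting $T_0$, which enters the constant in Theorem~\ref{thm:main}, can be very large. Finally, Lemma~\ref{lem:first} uses the Poisson tail, so it does not replace the theorem of \citet{xue} for rewards that only have a bounded variance.

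\appendix

\section{Additional Discussion}\label{app:discussion}

\subsection{Related Work}

\citet{weed} treat bidding in repeated second-price auctions as a bandit problem, in which a win has no later effect. \citet{badanidiyuru} introduce delayed Poisson conversions and a state that records the last win, and obtain regret $\tilde O(H^2\sqrt T)$ for identical customers. \citet{cheng} add contexts. More recently, \citet{heymann} obtain faster rates in a continuous-time model with a concave value function. That model has no contexts, and their results do not imply Theorem~\ref{thm:main}.

The model and the algorithm are due to \citet{cheng}, as is the division of the TS-MLE error into noise and first-stage error. The potential in Lemma~\ref{lem:first} goes back to \citet{laiwei} for least squares and to \citet{hazan} for the online Newton step. \citet{zhang} and \citet{xue} derive confidence sets from it. \citet{sinclair} write policy values as expectations over exogenous inputs, and comparing values through the Hellinger distance between whole observation laws is standard \citep{foster}. Passing to the realized trajectory by Azuma's inequality and then summing inverse square roots of counts follows \citet{jaksch}. Our contribution is to combine these tools with Fact~\ref{fact:parent}.

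\subsection{Comparison with the Original Proof}

Our route also avoids three steps of the original proof that would need further argument. First, its Term~(iii) is an expectation under the estimated transitions, whereas the matrices $V_l^t$ and the counts $N_{t,k}$ grow only along the true trajectory. Second, its exploration phase is meant to guarantee a minimum number of wins, but a bounded bid can lose to a lognormal price. Third, Theorem~1 of \citet{xue} assumes $B_x\le1$ and has $\log(4T/\delta)$ in the denominator of the truncation threshold, so it does not apply verbatim to the stated $\Gamma$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: Small $T$.} Means and payments are bounded, so $\Reg_T\lesssim HT$ always. Since $D=d\log(1+\frac T{2d})$ increases with $d$, we have $D\ge\min(d,T)\log\frac32$. If $T\le\max(T_0,d^2H)$, it follows that $\sqrt T\lesssim\sqrt H D$, and so $\Reg_T\lesssim H^{3/2}D\sqrt T$. This suffices, because $\log(TH/\delta)\ge\log2$.

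For larger $T$ we have $\rho\asymp HD\sqrt L$ with the original tuning and $\rho\asymp\sqrt HD\sqrt L$ with the narrow one. It is therefore enough to show that $\Reg_T\lesssim H\rho\sqrt T$ w.h.p. Indeed, the failure probability $O(T^{-5})$ is at most $\delta$, and the failure event adds $O(1)$ to $\E\,\Reg_T$.

\textbf{Step 2: One customer.} Let $t>t_0$. Form $\Theta^+$ from $\Theta$ by raising each delay factor $\alpha_k$ to $\max\cD_k^{t-1}$. On the events of Lemma~\ref{lem:first} and Theorem~\ref{thm:delay}, this lowers no $\alpha_k$, and $\Theta^+\in\cC_{t-1}$. As $x_t^\top\theta_l>0$, the choice of $(\pi_t,\tilde\Theta_t)$ gives
\[
R_t(\pi_t^*;\Theta,\hat P_t)\le R_t(\pi_t^*;\Theta^+,\hat P_t)\le R_t(\pi_t;\tilde\Theta_t,\hat P_t).
\]
Every $\Theta'\in\cC_{t-1}$ has $\|\theta'_l\|_2\le B_\theta+\sqrt\gamma$, so the integrand in \eqref{eq:value} is $O(H\sqrt\gamma)$ for both $\Theta$ and $\tilde\Theta_t$. Replacing $\hat P_t$ by $P_t$ at both ends and subtracting $R_t(\pi_t;\Theta,P_t)$, we get
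\begin{equation}\label{eq:one}
R_t(\pi_t^*;\Theta,P_t)-R_t(\pi_t;\Theta,P_t)\le CH\sqrt\gamma\;\TV(P_t,\hat P_t)+\E_tZ_t.
\end{equation}
Here $Z_t=\sum_h(\mu_h^t(\tilde\Theta_t)-\mu_h^t(\Theta))$ is evaluated along the realized trajectory, and $\E_t$ conditions on the earlier customers and on $x_t$.

\textbf{Step 3: Summation.} Since $|Z_t|\lesssim H\sqrt\gamma$ always, Azuma's inequality gives $\sum_{t>t_0}(\E_tZ_t-Z_t)\lesssim H\sqrt{\gamma LT}$ w.h.p. Exploration costs $O(Ht_0)=O(H^2L)$. Summing \eqref{eq:one} and using Lemmas~\ref{lem:price} and~\ref{lem:conv}, we obtain
\[
\Reg_T\lesssim H^2L+H\sqrt{\gamma HdLT}+H\sqrt{\gamma LT}+H\rho\sqrt T\lesssim H\rho\sqrt T,
\]
by \eqref{eq:orders} and $H\le T$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:first}}\label{app:first}

Call $u_n=\|x_n\|_{V_{n-1}^{-1}}$ the \emph{width} of the $n$th observation of a stream. Since $u_n\le B_x$, we have $u_n^2\lesssim\log(1+cu_n^2)=\log\det V_n-\log\det V_{n-1}$. A stream has at most $T^2$ observations, so $\det V_n\le(1+B_x^2T^2)^d$. This gives the usual elliptical potential bounds
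\begin{equation}\label{eq:widths}
\sum_{\text{one stream}}u_n^2\lesssim dL,\qquad\sum_{\text{all direct rounds}}u^2\lesssim HdL.
\end{equation}

\begin{proof}[Proof of the lemma]
Fix a stream of either kind, with true vector $v$. Put
\[
z_n=v_n-v,\qquad r_n=x_n^\top z_{n-1},\qquad\eta_n=y_n-x_n^\top v,\qquad
w_n=\|x_n\|_{V_n^{-1}}^2=\frac{u_n^2}{1+cu_n^2}\le2,
\]
where $y_n$ is the untruncated observation. The stream that receives an observation, and the values $r_n$ and $w_n$, are known before $\eta_n$ is drawn. So Lemma~\ref{lem:tools}(a) applies to sums along a stream.

By Lemma~\ref{lem:tools}(b), w.h.p.\ all counts are $o(L)$. Since $\Gamma\gtrsim L$ and $w_n\le2$, no count is then truncated. The map $\Pi_n$ does not increase the $V_n$-distance to $v$, so expanding the square in \eqref{eq:recursion} and using $c\le1$ gives
\begin{align*}
\|z_n\|_{V_n}^2-\|z_{n-1}\|_{V_{n-1}}^2
&\le r_n^2+2r_n(\eta_n-r_n)+w_n(\eta_n-r_n)^2\\
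&=-(1-w_n)r_n^2+2(1-w_n)r_n\eta_n+w_n\eta_n^2.
\end{align*}
We sum this inequality and treat the three terms in turn.

For the first term, let $\kappa=1/(1+B_x^2)$. Then $(1-w_n)r_n^2\ge\kappa r_n^2-Cw_n$, because $1-w_n\ge\kappa$ in a price stream and $|r_n|\le2B$ in a conversion stream. Also $\sum w_i\lesssim dL$ by \eqref{eq:widths}.

For the second term, take $X_i=2\lambda(1-w_i)r_i\eta_i$ with $0<\lambda\le1$. Its conditional log-moment generating function at $1$ is at most $C\lambda^2r_i^2$, because either $\eta_i$ is Gaussian, or it is centered Poisson and $r_i$ is bounded. With $\lambda$ a small constant, Lemma~\ref{lem:tools}(a) gives $2\sum_{i\le n}(1-w_i)r_i\eta_i\le\frac\kappa2\sum_{i\le n}r_i^2+CL$ for all $n$. Hence
\begin{equation}\label{eq:potential}
\|z_n\|_{V_n}^2+\frac\kappa2\sum_{i\le n}r_i^2\le CdL+\sum_{i\le n}w_i\eta_i^2.
\end{equation}

For the third term, let $\xi_i=|\eta_i|$ in a conversion stream and $\xi_i=\eta_i^2/(4\bar\sigma^2)$ in a price stream. Given the past, $\E e^{\xi_i}\le C$ in both cases. As $w_i/2\le1$, Jensen's inequality gives $\E e^{w_i\xi_i/2}\le C^{w_i/2}$. Lemma~\ref{lem:tools}(a) then yields $\sum w_i\xi_i\lesssim\sum w_i+L\lesssim dL$. There are $2H+1$ streams, so these estimates hold for all of them w.h.p.

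In a conversion stream, $\sum w_i\eta_i^2\le\max_i|\eta_i|\sum w_i\xi_i=o(dL^2)=o(\gamma)$, and \eqref{eq:potential} gives (a). In a price stream, $\sum w_i\eta_i^2\lesssim dL$, and \eqref{eq:potential} gives $\sum r_i^2\lesssim dL$. There $x_i^\top z_i=(1-w_i)r_i+w_i\eta_i$ is a convex combination, so $(x_i^\top z_i)^2\le r_i^2+w_i\eta_i^2$. This gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:delay}}

\begin{proof}
Write $N=N_{t,k}$, and note that $\rho^2\gtrsim HL^3$ by \eqref{eq:orders}.

Suppose first that $\sqrt N\le\rho/B_d$. Then $\cD_k^t$ is either $[0,B_d]$ or a nonempty set \eqref{eq:interval} with $Y/\hat A\ge0$ and $\rho/\sqrt N\ge B_d$. In both cases it contains $B_d$. Moreover $N+H\lesssim\rho^2$, so $|\alpha-\alpha_k|\le B_d\lesssim\rho/\sqrt{N+H}$.

Now suppose that $\sqrt N>\rho/B_d$. Let $A=\sum x_s^\top\theta_l\ge bN$ be the sum that $\hat A$ estimates. Then $Y-\alpha_kA$ is the sum of the centered counts $\eta_i$ of the first $N$ rounds with lag $k$. For each fixed value of $N$, apply Lemma~\ref{lem:tools}(a) to these rounds with $X_i=\pm\eta_i/\sqrt N$ and $a_i=C/N$. A union bound over at most $2T^3$ choices of $k$, $N$ and sign shows that w.h.p.
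\[
|Y-\alpha_kA|\lesssim L\sqrt N=o(\rho\sqrt N).
\]
Next consider one term of $\hat A-A$, and let $u$ be the width of the parent of its round. The parent belongs to the same customer $s$ and the design matrices increase, so $\|x_s\|_{(V_l^s)^{-1}}\le u$. By Lemma~\ref{lem:first}(a), $|x_s^\top(\hat\theta_l^s-\theta_l)|\le o(\sqrt\gamma)\,u$. The $N$ parents are distinct, so Cauchy--Schwarz, \eqref{eq:widths} and \eqref{eq:orders} give
\[
|\hat A-A|\le o(\sqrt\gamma)\sqrt{NHdL}=o(\rho\sqrt N).
\]
Since $\rho\sqrt N\le B_dN$, it follows that $\hat A\ge bN/2$, and therefore
\[
\Bigl|\frac Y{\hat A}-\alpha_k\Bigr|\le\frac{|Y-\alpha_kA|+B_d|\hat A-A|}{bN/2}=o\Bigl(\frac\rho{\sqrt N}\Bigr).
\]
Thus $\alpha_k\in\cD_k^t$. The interval has length at most $2\rho/\sqrt N\lesssim\rho/\sqrt{N+H}$, because $N\gtrsim\rho^2\gtrsim H$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:price}}

\begin{proof}
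Fix $h$ and $t$. The vector $\eta=(\log m_h^s-x_s^\top\beta_h)_{s\le t}$ has independent $\cN(0,\sigma_h^2)$ entries. The vector of residuals has norm $\sqrt t\,\hat\sigma_h^t$, and by Lemma~\ref{lem:first}(b) it lies within distance $O(\sqrt{dL})$ of $\eta$. By Lemma~\ref{lem:tools}(d), w.h.p.\ $\bigl|\|\eta\|_2-\sqrt t\,\sigma_h\bigr|\lesssim\sqrt L$ for all $h$ and $t$. The triangle inequality gives $|\hat\sigma_h^t-\sigma_h|\lesssim\sqrt{dL/t}$.

Taking logarithms of the prices preserves total variation, so Lemma~\ref{lem:tv} gives
\[
\TV(P_t,\hat P_t)\lesssim\Bigl(\sum_h\bigl(x_t^\top(\hat\beta_h^{t-1}-\beta_h)\bigr)^2\Bigr)^{1/2}+\sqrt{\frac{HdL}{t-1}}.
\]
Each term sums over $t$ to $O(\sqrt{HdLT})$, the first by Cauchy--Schwarz and Lemma~\ref{lem:first}(b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:conv}}

\begin{proof}
Work on the events of Lemma~\ref{lem:first} and Theorem~\ref{thm:delay}. Take a round of customer $t$ whose mean involves $\theta_l$, and write $\tilde\theta_l$ and $\tilde\alpha_k$ for the entries of $\tilde\Theta_t$. Since $\tilde\alpha_k\le B_d$ and $x_t^\top\theta_l\le B$,
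\[
|\mu_h^t(\tilde\Theta_t)-\mu_h^t(\Theta)|\lesssim|x_t^\top(\tilde\theta_l-\theta_l)|+|\tilde\alpha_k-\alpha_k|,
\]
where the last term is present only if the round is delayed with lag $k$.

By Fact~\ref{fact:parent}, customer $t$ has a direct round for $\theta_l$. Charge the first term to the earliest such round, whose width is $u=\|x_t\|_{(V_l^{t-1})^{-1}}$. Both $\tilde\theta_l$ and $\theta_l$ lie in the confidence ellipsoid, so the charge is at most $2\sqrt\gamma\,u$. Each direct round is charged at most $H$ times. By Cauchy--Schwarz and \eqref{eq:widths}, the total is at most $C\sqrt\gamma\sqrt{HT}\sqrt{H\cdot HdL}\lesssim H\rho\sqrt T$.

If the round is the $i$th with lag $k$, then $N_{t-1,k}+H\ge i$, so the last term is $O(\rho/\sqrt i)$ by Theorem~\ref{thm:delay}. Since $\sum_kN_{T,k}\le HT$, these terms add up to at most $C\rho\sum_k\sqrt{N_{T,k}}\le CH\rho\sqrt T$.
\end{proof}

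\section{Technical Lemmas}

\begin{lemma}[Standard Concentration Bounds]\label{lem:tools}\leavevmode
\begin{enumerate}
\item[(a)] Let $X_i$ be adapted and $a_i$ predictable, with $\log\E[e^{X_i}\mid\mathcal F_{i-1}]\le a_i$. With probability at least $1-T^{-8}$, we have $\sum_{i\le n}X_i\le\sum_{i\le n}a_i+8L$ for all $n$.
\item[(b)] Let $y$ be Poisson with mean $\mu\lesssim1$. Then $\log\E e^{\lambda(y-\mu)}\lesssim\lambda^2$ for $|\lambda|\lesssim1$, and $\Prob(y\ge L/\sqrt{\log L})\le T^{-8}$.
\item[(c)] A sum of at most $T$ martingale differences, each bounded by $M$ in absolute value, exceeds $4M\sqrt{LT}$ with probability at most $T^{-8}$.
\item[(d)] A standard normal vector $g\in\mathbb R^t$ satisfies $\bigl|\|g\|_2-\sqrt t\bigr|\lesssim\sqrt L$ with probability at least $1-T^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Ville's maximal inequality for the supermartingale $\exp\sum_{i\le n}(X_i-a_i)$. In (b), the log-moment generating function is $\mu(e^\lambda-1-\lambda)$, and Chernoff's bound gives $\Prob(y\ge K)\le(e\mu/K)^K$ for $K>\mu$. At $K=L/\sqrt{\log L}$ this is at most $\exp(-(1-o(1))L\sqrt{\log L})$. Part (c) is Azuma's inequality. Part (d) follows from $\Prob(|\|g\|_2-\sqrt t|\ge s)\le2e^{-s^2/C}$, where $C$ is absolute \citep[Theorem~3.1.1]{vershynin}.
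\end{proof}

\begin{lemma}[Distance between Product Gaussians]\label{lem:tv}
If $P=\bigotimes_h\cN(\nu_h,\sigma_h^2)$ and $Q=\bigotimes_h\cN(\nu'_h,\tau_h^2)$, then
\[
\TV(P,Q)^2\le\sum_h\frac{(\nu_h-\nu'_h)^2+(\sigma_h-\tau_h)^2}{\sigma_h^2}.
\]
\end{lemma}

\begin{proof}
The affinity $\Aff=\int\sqrt{dP\,dQ}$ is the product of the affinities $\Aff_h\in[0,1]$ of the coordinates. Le Cam's inequality \citep[Lemma~2.3]{tsybakov} gives $\TV(P,Q)^2\le1-\Aff^2\le\sum_h(1-\Aff_h^2)$. A Gaussian integral gives
\[
\Aff_h^2=\Bigl(1-\frac{(\sigma_h-\tau_h)^2}{\sigma_h^2+\tau_h^2}\Bigr)\exp\Bigl(-\frac{(\nu_h-\nu'_h)^2}{2(\sigma_h^2+\tau_h^2)}\Bigr)\ge1-\frac{(\nu_h-\nu'_h)^2+(\sigma_h-\tau_h)^2}{\sigma_h^2}.\qedhere
\]
\end{proof}

\end{document}
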